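\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{\bf Receding Horizon Learning for Noise-Free Linear Systems\\ of Unknown Order, with a Sharp Settling Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receding horizon learning scheme is presented for noise-free, discrete-time linear systems of which only the numbers $q$ of inputs and $p$ of outputs are known. It drives the state of every stabilizable and detectable system to zero. If the system is also controllable, with order $n$, lag $\ell$ and controllability index $\nu$, then input and output stay below any prescribed positive tolerance sequence from time $n+(q+1)\ell+\nu-1$ on, and they vanish after at most $(3q+5)n$ steps. No deterministic scheme meets the tolerance one step earlier for all controllable and observable systems with given $n$ and $\ell$, even if it knows both numbers. The tolerance can be set to zero if $n$ and $\ell$ are known. If they are unknown and $p>(q+1)(q+3)$, zero tolerance costs every deterministic scheme a worst-case delay proportional to the order.
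\end{abstract}

\section{Introduction}

Learning-based control has drawn new attention to an old task of adaptive control: to bring an unknown linear system to rest using only its input and output. Ebenbauer, Pfitz and Yu \cite{EPY} approach this task with a receding horizon controller and a proximal estimator. Their main result \cite[Theorem~3]{EPY} gives convergence of the state for stabilizable and detectable systems under two further hypotheses. An upper bound on the order must be known, and the gains produced by the online optimization must remain bounded in closed loop \cite[Assumption~5\,b)]{EPY}. The result does not say how long learning takes. In this paper we give a scheme that needs neither hypothesis, and we determine the time it requires.

Convergence alone can be obtained in many ways, for example by a search over controllers \cite{Mar}, by self-excitation \cite{KS}, or by modifying the estimates \cite{LZ}. Exponential bounds are available when the parameters lie in a known compact convex set \cite{Mil}. These results give no deadline that is independent of the parameter values and of the initial state. Such deadlines come from online experiment design, which is the work closest to ours. For a controllable and observable system and a known number $\bar\ell>\ell$, van Waarde \cite{vW} obtains a complete description from $n+(q+1)\bar\ell-1$ samples. Camlibel, van Waarde and Rapisarda \cite{CvWR} allow direct feedthrough and show that, given bounds $\bar\ell\ge\ell$ and $\bar n\ge n$, the shortest identifying experiment has length $n+q+(q+1)\min\{\bar\ell,\bar n-n+\ell\}$. Stabilizable systems with measured state are treated in \cite{GE,SvWC}.

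With input and output data, an experiment needs a prior bound in order to stop, and a loose bound delays the start of control. Without a bound, no finite record certifies a model. A controller must then act on models that may be refuted later, and the steps spent on such a model may yield no new information. Moreover, lower bounds for identification do not apply directly to control, since a controller might steer while it learns and might never identify the system.

The contributions of this paper are the following, where $\tau=n+(q+1)\ell-1$.
\begin{itemize}
\item One scheme, which knows only $p$ and $q$, makes the state of every stabilizable and detectable system converge to zero. If the system is also controllable, input and output meet any prescribed positive tolerance from time $\tau+\nu$ on and vanish from time $(3q+5)n$ on (Theorem~\ref{thm:main}). No genericity of the system or of the initial state is assumed.
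\item For any possible values of $n$ and $\ell$, no deterministic scheme can replace $\tau+\nu$ by $\tau+\nu-1$, even if it knows these values (Theorem~\ref{thm:lower}). Thus an unknown order costs no time in the worst case when the tolerance is positive.
\item An unknown order does cost time when the tolerance is zero, at least for deterministic schemes and $p>(q+1)(q+3)$ (Corollary~\ref{cor:known} and Theorem~\ref{thm:exact}). In addition, any deadline for first-order systems excludes Lyapunov stability for some systems of higher order (Theorem~\ref{thm:peak}).
\end{itemize}
The main step in the design is Lemma~\ref{lem:terminal}. It shows that a controllable model can be brought exactly to rest along a trajectory that wastes no sample for any larger lag.

Several ideas are borrowed. The signal model, the proximal update and the model-independent terminal cost come from \cite{EPY}. Raising the rank of a data matrix at every step is the idea of \cite{vW}, which draws on \cite{Hau}, and adapting the depth of that matrix appears in \cite{CvWR}. Updating a shortest recursion only after a wrong prediction goes back to \cite{Mas}, and excitation constraints in predictive control appear in \cite{MBH}. Our scheme is not the one of \cite{EPY}, and we do not decide whether that scheme converges without its boundedness assumption. Unlike it, ours perturbs the input deliberately, by arbitrarily small amounts, and makes exact rank decisions on all past data.

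\section{Problem Statement}

The system to be controlled is
\begin{equation}\label{sys}
z(k+1)=Fz(k)+Gv(k),\qquad y(k)=Hz(k),\qquad k=0,1,\dots,
\end{equation}
where $z(k)\in\R^n$, $v(k)\in\R^q$, $y(k)\in\R^p$ and $n,p,q\ge1$. We write $w(k)=(y(k),v(k))$ for the stacked output and input. A \emph{scheme} is a sequence of maps $(y(0),\dots,y(k))\mapsto v(k)$. Schemes are thus causal and deterministic, and no regularity is required of them.

\begin{ass}\label{ass:sys}
The pair $(F,G)$ is stabilizable and the pair $(F,H)$ is detectable. The matrices, the initial state and the order are unknown, and no bound on any of them is available.
\end{ass}

Let $\mathcal O_j$ be the matrix with block rows $H,HF,\dots,HF^{j-1}$, and let $\mathcal R_j(F,G)=\im[G,FG,\dots,F^{j-1}G]$, with $\mathcal R_0=\{0\}$. The \emph{lag} $\ell$ is the least $j\ge1$ at which $\rank\mathcal O_j$ is maximal. The \emph{controllability index} $\nu$ is the least $j\ge0$ at which $\mathcal R_j(F,G)$ is maximal. Both are at most $n$. We put
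\begin{equation}\label{tau}
\tau=n+(q+1)\ell-1 .
\end{equation}
The designer chooses a tolerance sequence $\epsilon(k)>0$ with $\epsilon(k)\to0$. The aim is to achieve $z(k)\to0$ and, for controllable systems, $\|w(k)\|\le\epsilon(k)$ from the earliest possible time on.

Section~\ref{sec:control} designs the controller for a given model, and Section~\ref{sec:est} explains how models are obtained. Section~\ref{sec:overall} joins the two parts. Lower bounds follow in Section~\ref{sec:lower}. The proofs are collected in the Appendix.

\section{A Rank-maximizing Receding Horizon Control Scheme}\label{sec:control}

\subsection{Problem Setup}

For a depth $D\ge1$, define the windows and the data matrices
\[
\phi_D(j)=(w(j),\dots,w(j+D-1)),\qquad \Phi_D(t)=[\phi_D(0),\dots,\phi_D(t-1)].
\]
A matrix without columns has full column rank. Suppose that at time $k_0$, after $y(k_0)$ has been measured, the controller receives an integer $d$ with $1\le d\le k_0+1$ and a signal model
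\begin{equation}\label{model}
x(k+1)=Ax(k)+Bv(k),\qquad y(k)=Cx(k),\qquad x(k)\in\R^{\hat n},
\end{equation}
together with $x(0)$. Its controllability index is denoted by $\hat\nu$, and $\hat n=0$ is allowed. Throughout this section, future outputs are those of the model.

\begin{ass}\label{ass:model}
Driven by $v(0),\dots,v(k_0-1)$, the model reproduces $y(0),\dots,y(k_0)$. The matrix with block rows $C,CA,\dots,CA^{d-1}$ has full column rank. No proper $A$-invariant subspace contains both $x(0)$ and $\im B$.
\end{ass}

\begin{ass}\label{ass:indep}
The matrix $\Phi_d(k_0-d+1)$, which consists of all windows of depth $d$ completed before time $k_0$, has full column rank.
\end{ass}

In the overall scheme both assumptions hold automatically. The model need not be stabilizable.

Let $N=\max\{\hat\nu,1\}$. At a planning time $k$, the \emph{nominal plan} is the least-norm solution of
\begin{equation}\label{nominal}
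\min_{u_0,\dots,u_{N-1}}\ \|x_N\|^2\quad\text{s.t.}\quad x_{i+1}=Ax_i+Bu_i,\quad x_0=x(k),
\end{equation}
followed by zero inputs. Let $\bar w(j)$, $j\ge k$, be the resulting signal. The \emph{admissible plans} are defined in two cases.
\begin{itemize}
\item If $(A,B)$ is controllable, the only planning time is $k_0$. Put
\begin{equation}\label{K}
K=\hat n+\hat\nu+(q+1)(2d+\hat\nu).
\end{equation}
An admissible plan is a sequence $v(j)$, $j\ge k_0$, with $x(K)=0$ and $v(j)=0$ for all $j\ge K$.
\item Otherwise put $K=\infty$. The planning times are $k=k_0,k_0+N,k_0+2N,\dots$, and every sequence $v(k),\dots,v(k+N-1)$ is admissible.
\end{itemize}
At each planning time the controller selects an admissible plan with the following two properties and applies it.
\begin{itemize}
\item[(P1)] $\|w(j)-\bar w(j)\|\le\epsilon(j)$ at all times $j$ covered by the plan.
\item[(P2)] Each matrix $\Phi_D(t)$, $D\ge d$, that involves only past times and times covered by the plan has the largest rank that an admissible plan can give it.
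\end{itemize}

\begin{rem}
The results hold for every selection that satisfies (P1) and (P2), and we fix one deterministic selection rule. By the proof of Lemma~\ref{lem:feas}, (P2) excludes only a proper algebraic subset of the admissible plans. If the nominal plan already satisfies (P2), it may be used unchanged.
\end{rem}

\subsection{Results}

\begin{lem}\label{lem:feas}
Under Assumptions~\ref{ass:model} and \ref{ass:indep}, an admissible plan satisfying (P1) and (P2) exists at every planning time.
\end{lem}

The ranks in (P2) are determined with the help of two lemmas. The first is known in substance \cite{Hau,vW,SvWC}.

\begin{lem}\label{lem:greedy}
Let $\psi(j+1)=\mathcal A\psi(j)+\mathcal Bu(j)$ in $\R^M$, and suppose that no proper $\mathcal A$-invariant subspace contains both $\psi(0)$ and $\im\mathcal B$. If $\psi(0),\dots,\psi(t-1)$ are linearly independent and $1\le t<M$, then some choice of $u(t-1)$ makes $\psi(0),\dots,\psi(t)$ linearly independent.
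\end{lem}

Lemma~\ref{lem:greedy} needs a free input at every step, and an admissible plan for a controllable model has none after time $K$. The second lemma removes this obstacle at all depths.

\begin{lem}\label{lem:terminal}
Let Assumptions~\ref{ass:model} and \ref{ass:indep} hold, and let $(A,B)$ be controllable. For each $D\ge d$ there is an admissible plan for which the first $\min\{K,\hat n+qD\}$ windows of depth $D$ are linearly independent.
\end{lem}

\begin{thm}\label{thm:control}
Under Assumptions~\ref{ass:model} and \ref{ass:indep}, the closed loop of the model \eqref{model} and the control scheme has the following properties.
\begin{itemize}
\item[(i)] For all $D\ge d$ and $t\ge0$,
\begin{equation}\label{profile}
\rank\Phi_D(t)=\min\{t,\ \hat n+qD,\ K\}.
\end{equation}
\item[(ii)] If $(A,B)$ is controllable, then $\|w(k)\|\le\epsilon(k)$ for $k\ge k_0+\hat\nu$, and $w(k)=0$ for $k\ge K$.
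\item[(iii)] If $(A,B)$ is stabilizable, then $w(k)\to0$. If moreover $\epsilon(k)=O(\rho^k)$, where $\rho\in(0,1)$ exceeds the moduli of all uncontrollable eigenvalues, then $w(k)=O(\rho^k)$.
\end{itemize}
\end{thm}

By \eqref{profile}, the rank at any depth $D\ge d$ never rises again once it has failed to rise. This is why a model that is refuted later has wasted no time.

\section{A Proximity-based Estimation Scheme with Growing Lag}\label{sec:est}

\subsection{Problem Setup}

The estimator stores an integer $d$ and a matrix $\Theta$, initially $d=1$ and $\Theta=0$. It makes an \emph{update} at $k=0$ and at each later time $k$ at which the measured $y(k)$ differs from the prediction $Cx(k)$. In an update, $d$ becomes the least integer, not smaller than its old value, for which the problem
\begin{equation}\label{est}
\min_\Theta\ \|\Theta-\Theta^-\|_F^2\quad\text{s.t.}\quad y(j+d)=\Theta\phi_d(j),\quad j=0,\dots,k-d,
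\end{equation}
is feasible, and $\Theta$ becomes its solution. Here $\Theta^-$ is the old matrix, padded on the left with zero columns. There are no constraints for $d=k+1$, so that $d\le k+1$.

Write $\Theta\phi_d(j)=\sum_{i=1}^d\big(A_iy(j+d-i)+B_iv(j+d-i)\big)$. The observer form
\[
A=\begin{bmatrix}A_1&I&&\\ \vdots&&\ddots&\\ A_{d-1}&&&I\\ A_d&0&\cdots&0\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\ \vdots\\ B_d\end{bmatrix},\qquad C=\begin{bmatrix}I&0&\cdots&0\end{bmatrix}
\]
realizes this recursion, and its $d$-step observability matrix is invertible. Hence exactly one $x(0)$ reproduces $y(0),\dots,y(d-1)$, and by \eqref{est} it reproduces all of $y(0),\dots,y(k)$. The new signal model is the restriction of $(A,B,C)$ to the smallest $A$-invariant subspace that contains $x(0)$ and $\im B$. It satisfies Assumption~\ref{ass:model} with $k_0=k$.

\subsection{Results}

\begin{thm}\label{thm:est}
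Let the estimator run on data from \eqref{sys}, generated by any input.
\begin{itemize}
\item[(i)] At all times $d\le\ell$.
\item[(ii)] Let an update at time $k$ produce the value $d$. Suppose that, for some $c$, $\rank\Phi_d(t)=\min\{t,c\}$ for $0\le t\le k-d+1$. Then Assumption~\ref{ass:indep} holds with $k_0=k$, and $k\le\tau$.
\item[(iii)] Suppose that a model is never updated again and that $\rank\Phi_\ell(t)=\hat n+q\ell$ for some $t$. Then $\hat n\le n$, $\hat\nu\le\nu$, and every uncontrollable eigenvalue of $(A,B)$ is an uncontrollable eigenvalue of $(F,G)$. Moreover, the model started in $x(0)$ and the system started in $z(0)$ have the same output for every input sequence.
\end{itemize}
\end{thm}

\section{The Overall Scheme}\label{sec:overall}

At time $k$ the overall scheme measures $y(k)$ and runs the estimator. If an update occurs, the current plan is discarded and the control scheme is restarted with the new model and $k_0=k$. Otherwise the control scheme continues with the current model.

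The two parts support each other. The rank formula \eqref{profile} is the hypothesis of Theorem~\ref{thm:est}(ii), and the conclusion of the latter is what the control scheme needs for its next restart. This leads to the main result. Let $\rho_0<1$ be the largest modulus of an uncontrollable or unobservable eigenvalue of $F$, with $\rho_0=0$ if there is none.

\begin{thm}\label{thm:main}
Let the system \eqref{sys} satisfy Assumption~\ref{ass:sys} and be controlled by the overall scheme, with $\epsilon(k)>0$ and $\epsilon(k)\to0$. For every initial state the closed loop is well defined, and the following statements hold.
\begin{itemize}
\item[(i)] The model is not updated after time $\tau$.
\item[(ii)] $z(k)\to0$ and $v(k)\to0$. If $\epsilon(k)=O(\rho^k)$ with $\rho_0<\rho<1$, then $z(k)$ and $v(k)$ are $O(\rho^k)$.
\item[(iii)] If $(F,G)$ is controllable, then
\begin{align}
\|w(k)\|&\le\epsilon(k)&&\text{for all } k\ge\tau+\nu,\label{settle}\\
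w(k)&=0&&\text{for all } k\ge T_0:=n+\nu+(q+1)(2\ell+\nu).\label{off}
\end{align}
Here $T_0\le(3q+5)n$. If $(F,H)$ is also observable, then $z(k)=0$ for all $k\ge T_0$.
\end{itemize}
\end{thm}

Prior knowledge of the order allows the tolerance to be removed.

\begin{cor}\label{cor:known}
In the setting of Theorem~\ref{thm:main}, let $(F,G)$ be controllable and let an integer $\bar\tau\ge\tau$ be known. Modify the scheme so that at time $\bar\tau$, after running the estimator, it computes the nominal plan and applies it from then on. Then $w(k)=0$ for all $k\ge\bar\tau+\nu$.
\end{cor}

If $n$ and $\ell$ are known, one can take $\bar\tau=\tau$. If a bound $m\ge n$ is known, as in \cite{EPY}, one can take $\bar\tau=(q+2)m-1$.

Three comments are in order. First, the single choice $\epsilon(k)=e^{-k^2}$ gives every rate $\rho>\rho_0$ for every system satisfying Assumption~\ref{ass:sys}. Second, intermediate models are allowed to be unstabilizable. The proof shows that such a model is refuted by time $\tau$, so that no repair of the estimates and no bound on the gains is needed. Third, the linear example in \cite[Section~VI]{EPY} has $n=\ell=3$, $q=1$ and $\rho_0=0.92$. For that example, all predictions after time $8$ are exact, whatever the initial state.

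\section{Lower Bounds}\label{sec:lower}

The results of this section concern arbitrary schemes. The order and lag of an observable system satisfy $\ell\le n\le p\ell$. The time in \eqref{settle} is sharp for each such pair.

\begin{thm}\label{thm:lower}
Let $1\le\ell\le n\le p\ell$, and let $\epsilon(k)\ge0$ be any sequence. For every scheme, which may depend on $n$, $\ell$ and $\epsilon$, there are a controllable and observable system \eqref{sys} of order $n$ and lag $\ell$ and an initial state such that
\[
\|w(k)\|>\epsilon(k)\quad\text{for some }k\ge\tau+\nu-1,
\]
where $\nu$ is the controllability index of that system.
\end{thm}

A controller that knows the system and its state needs $\nu$ steps in the worst case. By Theorems~\ref{thm:main} and \ref{thm:lower}, the worst-case time needed in addition to these $\nu$ steps is exactly $\tau$. For $q=1$ we have $\nu=n$, so the optimal worst-case settling time is $2n+2\ell-1$. For any $q$, the case $\ell=n$ shows that systems of order $n$ need at least $(q+2)n$ steps. Hence the bound $(3q+5)n$ for exact rest is optimal up to a factor of three.

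The proof hides a controllable system behind an unstabilizable one with the same record. Arguments based on systems that are hard to tell apart are common in this area, see \cite{Tsi,PD}. Here the scheme may go on adapting after time $\tau$, and we show that it still needs all $\nu$ steps.

The next result shows that a positive tolerance in \eqref{settle} is in general unavoidable. As in the lower bound of \cite{CH}, the coefficients of the system are chosen in response to the inputs.

\begin{thm}\label{thm:exact}
Suppose that $\kappa:=\frac{p}{q+3}-(q+1)>0$. For every scheme and every integer $L\ge1$, there are a controllable and observable system \eqref{sys} of order between $pL$ and $\frac54pL$ and an initial state such that
\[
z(k)\ne0\quad\text{for some }k\ge\tau+\nu-1+\kappa L,
\]
where $\tau$ and $\nu$ refer to that system.
\end{thm}

For example, with one input and at least nine outputs, no single scheme brings all controllable and observable systems exactly to rest by time $\tau+\nu+o(n)$. By Corollary~\ref{cor:known}, the time $\tau+\nu$ is attainable once $n$ and $\ell$ are given.

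Like the result of \cite{EPY}, Theorem~\ref{thm:main} asserts convergence and not Lyapunov stability, and the transients can be large. Such peaking was observed in \cite[Section~VI]{EPY}. For unknown order, the loss of stability is forced by any deadline.

\begin{thm}\label{thm:peak}
Let $T\ge1$ and $c\ge0$. Suppose that a scheme achieves $\|y(T)\|\le c$ for all controllable and observable systems of order one and all initial states. Apply this scheme to any system \eqref{sys} for which $\mathcal O_T$ has full row rank. Then there is an $\eta>0$ such that every neighborhood of the origin contains an initial state with $\max_{k<T}\|v(k)\|>\eta$.
\end{thm}

\section{Conclusion and Outlook}

For noise-free, stabilizable and detectable linear systems, receding horizon learning needs neither a bound on the order nor an assumption on closed-loop gains. For controllable systems, the proposed scheme meets any positive tolerance at time $\tau+\nu$, and no deterministic scheme can guarantee one step less.

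Some questions remain open. For $q\ge2$, our result is sharp for the time in excess of $\nu$. The best deadline in terms of $n$ alone is only shown to lie between $(q+2)n-1+\lceil n/q\rceil$ and $(q+3)n-1$. The precise cost of exact rest for unknown order is also open, and Theorem~\ref{thm:exact} does not cover systems with few outputs. Finally, the scheme relies on exact data and exact arithmetic. A version for noisy data would need singular value bounds in place of the rank formula \eqref{profile}.

\appendix
\section{Proofs}

We use three facts about windows. Let $D\ge d$, and let $\mathcal R$ be the reachable subspace of the model.
\begin{itemize}
\item[(W1)] By Assumption~\ref{ass:model}, $\phi_D(j)$ is the image of
\[
\psi_D(j)=(x(j),v(j),\dots,v(j+D-1))\in\R^{\hat n+qD}
\]
under a fixed injective linear map. Ranks can therefore be computed from the vectors $\psi_D(j)$.
\item[(W2)] We have $\psi_D(j+1)=\mathcal A\psi_D(j)+\mathcal Bv(j+D)$, where
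\begin{equation}\label{ext}
\mathcal A(x,u_0,\dots,u_{D-1})=(Ax+Bu_0,u_1,\dots,u_{D-1},0),\qquad \mathcal Bu=(0,\dots,0,u).
\end{equation}
The reachable subspace of this pair is $\mathcal R\times\R^{qD}$. By Assumption~\ref{ass:model}, the class of $x(0)$ is cyclic for the map induced by $A$ on $\R^{\hat n}/\mathcal R$. Hence the subspace hypothesis of Lemma~\ref{lem:greedy} holds.
\item[(W3)] If $\Phi_d(k-d+1)$ has full column rank, then the windows $\phi_D(j)$, $0\le j\le k-D$, are independent, because their first $d$ blocks are.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:feas}}

Assumption~\ref{ass:indep} and (W1) give $k_0-d+1\le\hat n+qd$. Hence
\begin{equation}\label{room}
k_0+\hat\nu+1\le\hat n+(q+1)d+\hat\nu\le K.
\end{equation}
In the controllable case, the nominal state and input vanish from time $k_0+\hat\nu$ on. In both cases, therefore, the admissible plans form a finite-dimensional affine space that contains the nominal plan. Condition (P1) is nontrivial at only finitely many times, so it holds in a neighborhood of the nominal plan.

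Only finitely many matrices matter in (P2). In the controllable case these are the ones with $D,t\le K$, since larger values only add zero rows and columns. The entries of each matrix are affine in the plan. Its rank is thus maximal outside the zero set of a nonzero polynomial, namely a suitable minor. A finite union of such zero sets has empty interior. \qed

\subsection{Proof of Lemma~\ref{lem:greedy}}

Let $S$ be the span of $\psi(0),\dots,\psi(t-1)$, and suppose that $\mathcal A\psi(t-1)+\mathcal Bu\in S$ for all $u$. Then $\im\mathcal B\subset S$ and $\mathcal A\psi(t-1)\in S$. Also $\mathcal A\psi(j)=\psi(j+1)-\mathcal Bu(j)\in S$ for $j<t-1$. So $S$ is invariant and contains $\psi(0)$ and $\im\mathcal B$. This contradicts $\dim S=t<M$. \qed

\subsection{Proof of Lemma~\ref{lem:terminal}}

\emph{Step 1: coordinates.} We use the Brunovsk\'y form \cite{Bru}. For the controllable pair $(A,B)$ there are integers $\hat\nu=\nu_1\ge\dots\ge\nu_q\ge0$ with sum $\hat n$, invertible matrices $T_1,T_2$ and a matrix $T_3$ with the following property. The trajectories $(x,v)$ correspond one-to-one to $q$-tuples of real sequences $\xi_1,\dots,\xi_q$ through
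\[
x(j)=T_1\big(\xi_i(j+r)\big)_{1\le i\le q,\ 0\le r<\nu_i},\qquad v(j)=T_3x(j)+T_2\big(\xi_i(j+\nu_i)\big)_{1\le i\le q}.
\]
The past fixes $\xi_i(j)$ for $j<k_0+\nu_i$. Admissibility means that $\xi_i(j)=0$ for $j\ge K$. The entries in between are free. Up to a fixed invertible map, $\psi_D(j)$ equals
\[
\chi(j)=\big(\xi_i(j+r)\big)_{1\le i\le q,\ 0\le r<D+\nu_i}\in\R^M,\qquad M=\hat n+qD.
\]
This is the state of $q$ independently driven shift registers. Lemma~\ref{lem:greedy} applies to them, and to any nonempty subset of them, as long as the entries fed in are free. If $k_0<D$, then the last entry of each register in $\chi(0)$ is not fixed by the past, and we start the lemma by making $\chi(0)$ nonzero on the registers in question.

\emph{Step 2: the case $D<2d+\hat\nu$.} The vectors $\chi(0),\dots,\chi(M-1)$ involve only entries with index at most
\[
M+D+\hat\nu-2=\hat n+\hat\nu+(q+1)D-2<K.
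\]
Those with $j\le k_0-D$ are fixed by the past and are independent by (W3). Repeated use of Lemma~\ref{lem:greedy} makes all $M$ vectors independent, which proves the claim in this case.

From now on let $D\ge2d+\hat\nu$. Write $\chi=(\chi',\chi'')$, where $\chi'$ consists of the $D+\hat\nu$ entries of $\xi_1$.

\emph{Step 3: the vectors $\chi''(j)$, $0\le j\le k_0-D$, are independent.} Let $\sigma$ be the forward shift. A dependence gives a nonzero polynomial $a$ of degree at most $k_0-D$ with
\[
(a(\sigma)\xi_i)(r)=0\qquad\text{for } i\ge2,\ 0\le r<D+\nu_i.
\]
Choose a nonzero polynomial $b$ of degree at most $d+\hat\nu$ with $(b(\sigma)a(\sigma)\xi_1)(r)=0$ for $0\le r<d+\hat\nu$. This is possible because there is one more unknown than there are equations. Since $\deg b\le D-d$, we obtain
\[
(b(\sigma)a(\sigma)\xi_i)(r)=0\qquad\text{for all } i,\ 0\le r<d+\nu_i.
\]
The product $ba$ is nonzero and has degree at most $k_0-d$. Its coefficients thus give a dependence among $\psi_d(0),\dots,\psi_d(k_0-d)$, contrary to Assumption~\ref{ass:indep}. (For $q=1$, this argument shows that $k_0<D$.)

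\emph{Step 4: completion.} Put $c=\min\{K,M\}$ and $c'=\max\{0,c-D-\hat\nu\}$. Then $c'$ is at most the dimension of $\chi''$. If $c'>0$, the vectors $\chi''(0),\dots,\chi''(c'-1)$ involve only entries with index at most $c-2<K$. By Step~3 and Lemma~\ref{lem:greedy}, the free entries of $\xi_2,\dots,\xi_q$ can be chosen so that these vectors are independent.

We have $M\ge\hat n+(q+1)d+\hat\nu$, so \eqref{room} gives $k_0+\hat\nu\le c-1<K$. Thus $\xi_1(c-1)$ is free. Give it the value $\lambda$ and set the other free entries of $\xi_1$ to zero. In the matrix $[\chi(0),\dots,\chi(c-1)]$, divide the rows of $\chi'$ by $\lambda$ and let $\lambda\to\infty$. Row $r$ of this block tends to the unit row that selects column $c-1-r$, or to zero if $r\ge c$. A kernel vector of the limit matrix therefore vanishes in positions $c',\dots,c-1$. By the rows of $\chi''$, it vanishes in the other positions too. The limit has full column rank, and so has the original matrix for large $\lambda$. \qed

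\subsection{Proof of Theorem~\ref{thm:control}}

(i) The right side of \eqref{profile} is an upper bound, by (W1) and because $\phi_D(j)=0$ for $j\ge K$. In the controllable case it is attained by Lemma~\ref{lem:terminal} and (P2).

In the other case we use induction over the planning times. At time $k_0$ the completed windows are independent by (W3), so they satisfy \eqref{profile}. Suppose that the completed windows satisfy \eqref{profile} at some planning time. If there are at least $\hat n+qD$ of them, every continuation preserves \eqref{profile}. Otherwise they are independent, and Lemma~\ref{lem:greedy} with (W2) provides a continuation that preserves it; if no window is complete yet, start with $v(D-1)\ne0$. By (P2), the selected plan preserves \eqref{profile} as well.

(ii) The nominal signal vanishes for $k\ge k_0+\hat\nu$. The two claims follow from (P1) and from admissibility.

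(iii) By (ii), we may assume that $(A,B)$ is not controllable. Let $\Pi$ be the orthogonal projector onto $\mathcal R^\perp$, and let $W=[A^{N-1}B,\dots,B]$, so that $\im W=\mathcal R$. At a planning time $k$, the stacked nominal input is $\bar u=-W^+A^Nx(k)$, where $W^+$ is the pseudoinverse. Let $u$ be the stacked input that is applied. Since $x(k)-A^kx(0)\in\mathcal R$,
\[
x(k+N)=\Pi A^Nx(k)+W(u-\bar u)=\Pi A^{k+N}x(0)+W(u-\bar u).
\]
The first term is $O(\rho^k)$ for every $\rho$ that exceeds the moduli of the uncontrollable eigenvalues. By (P1), the second term has norm at most $\|W\|\sum_{j=k}^{k+N-1}\epsilon(j)$. This gives both claims for the state at the planning times. Between planning times, $w$ is a fixed linear function of $x(k)$ and $u-\bar u$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

(i) The rows of $HF^\ell$ lie in the row space of $\mathcal O_\ell$. Hence there is a matrix $\Theta^\circ$ such that $y(j+\ell)=\Theta^\circ\phi_\ell(j)$ along every trajectory of \eqref{sys}. So \eqref{est} is always feasible for $d=\ell$.

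(ii) If $k<d$, then Assumption~\ref{ass:indep} is void and $k<\ell\le\tau$. Let $k\ge d$. The old model reproduced $y(0),\dots,y(k-1)$ but not $y(k)$. Therefore $\Theta-\Theta^-$ annihilates $\phi_d(j)$ for $j<k-d$, and it does not annihilate $\phi_d(k-d)$. Thus the last column of $\Phi_d(k-d+1)$ raises the rank. This forces $c\ge k-d+1$, which is Assumption~\ref{ass:indep}.

By (i) and (W3), the windows $\phi_\ell(j)$, $0\le j\le k-\ell$, are independent. They are images of $(z(j),v(j),\dots,v(j+\ell-1))$ under a fixed linear map. Hence $k-\ell+1\le n+q\ell$, that is, $k\le\tau$.

(iii) Factoring out the unobservable subspace leaves the outputs and $\ell$ unchanged. It does not increase $n$ or $\nu$, and it creates no uncontrollable eigenvalues. We may therefore assume that \eqref{sys} is observable.

By (W1) and the rank hypothesis, the measured windows of depth $\ell$ span all windows of the model. Each window of the model is thus a window of the system. Moreover, $\Theta^\circ$ and the padded matrix $\Theta$ agree on it, since they agree on all measured windows. Now take any trajectory of the model, and the trajectory of the system with the same first window and the same input. By induction on time, their outputs coincide.

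Applied to free responses, this gives a matrix $\Lambda$ with $HF^j\Lambda=CA^j$ for all $j$. Applied to the zero initial state and an impulse at time $\ell$, it gives $HF^jG=CA^jB$ for all $j$. Observability of the model and of the system now yields
\[
\ker\Lambda=\{0\},\qquad F\Lambda=\Lambda A,\qquad G=\Lambda B.
\]
Hence $\hat n\le n$ and $\Lambda\mathcal R_j(A,B)=\mathcal R_j(F,G)$ for all $j$, so the controllability indices agree. Further, $\Lambda$ induces an injective map between the quotients by the reachable subspaces, and this map intertwines $A$ and $F$. This proves the claim on eigenvalues. Finally, the model reproduces the whole measured output, so $HF^j(z(0)-\Lambda x(0))=0$ for all $j$. Thus $z(0)=\Lambda x(0)$, which gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:known}}

\emph{Step 1: the updates.} Assumption~\ref{ass:indep} is void at $k_0=0$. Suppose that it holds at some update, so that the plans exist by Lemma~\ref{lem:feas}. Suppose further that the next update occurs at time $k$. Then $w(0),\dots,w(k-1)$ coincide with the signals of the closed loop with the old model. The new value of $d$ is not smaller than the old one, so \eqref{profile} holds at the new depth $d$ for $t\le k-d+1$. By Theorem~\ref{thm:est}(ii), Assumption~\ref{ass:indep} holds again, and $k\le\tau$. By induction, the closed loop is well defined and (i) holds.

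\emph{Step 2: the last model.} Let the last update occur at time $k_0\le\tau$. The actual signal $w$ is then the closed-loop signal of the last model, and Theorem~\ref{thm:control} applies to it. We use \eqref{profile} with $D=\ell\ge d$ and distinguish two cases.

Case a) $K\le\hat n+q\ell$. Then $K=\rank\Phi_\ell(K)\le n+q\ell\le\tau$. So $w(k)=0$ for $k\ge\tau$, which implies \eqref{settle} and \eqref{off}.

Case b) $K>\hat n+q\ell$, which includes $K=\infty$. Then Theorem~\ref{thm:est}(iii) applies. The model is stabilizable, and its uncontrollable eigenvalues have modulus at most $\rho_0$. By Theorem~\ref{thm:control}(iii), $w(k)\to0$, with the rate claimed in (ii). If $(F,G)$ is controllable, then so is $(A,B)$. In that case $k_0+\hat\nu\le\tau+\nu$ and, by \eqref{K}, $K\le T_0$. Theorem~\ref{thm:control}(ii) gives \eqref{settle} and \eqref{off}.

\emph{Step 3: the state.} Choose $J$ such that $F-JH$ has spectral radius at most $\rho_0$. The identity
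\[
z(k+1)=(F-JH)z(k)+Gv(k)+Jy(k)
\]
transfers the convergence and the rate from $w$ to $z$. For an observable system, \eqref{off} implies $z(k)=0$ for $k\ge T_0$. The bound on $T_0$ follows from $\ell,\nu\le n$.

\emph{Step 4: the corollary.} The model in use at time $\bar\tau$ is the last model of the unmodified loop. In Case a) we have $x(\bar\tau)=0$. The nominal plan and the unmodified input are then both zero from time $\bar\tau$ on, so the modification changes nothing. In Case b) the model is controllable and predicts the output correctly for every input. The nominal plan brings it to rest in $\hat\nu\le\nu$ steps. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: an unstabilizable reference system.} Let $\mu_i=i+1$ and $F=\mathrm{diag}(\mu_1,\dots,\mu_n)$. Partition $\{1,\dots,n\}$ into at most $p$ blocks of size at most $\ell$, the first being $\{1,\dots,\ell\}$. Let the rows of $H$ be the indicator vectors of the blocks, followed by zero rows if necessary. By Vandermonde's determinant, $(F,H)$ is observable with lag $\ell$. Define $g_i=\prod_{j\le\ell,\,j\ne i}(\mu_i-\mu_j)^{-1}$ for $i\le\ell$, and $g_i=0$ otherwise. Lagrange interpolation gives
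\begin{equation}\label{g}
g_1\ne0,\qquad HF^jg=0\quad(0\le j\le\ell-2).
\end{equation}
Let $G_{1r}=0$ and $G_{ir}=\mu_i^{(r-1)n}$ for $i\ge2$ and $1\le r\le q$. For $j\le n$, rows $2,\dots,n$ of $[G,\dots,F^{j-1}G]$ contain the values of $qj$ distinct monomials at $\mu_2,\dots,\mu_n$. By Descartes' rule of signs, a nonzero polynomial with $s$ terms has at most $s-1$ positive roots. So every square submatrix of these rows is invertible, and
\begin{equation}\label{Rj}
\dim\mathcal R_j(F,G)=\min\{qj,n-1\}\qquad(0\le j\le n).
\end{equation}
The reachable subspace is $\{z_1=0\}$. Hence $[F-\lambda I,\,G]$ loses rank only at $\lambda=2$, where its left kernel is spanned by $e_1^\top$.

Choose $\gamma>0$ such that $\|z(j)\|\le\frac\gamma2\|\phi_\ell(j)\|$ along all trajectories of this system. Put $\bar\epsilon=\max_{j\le\tau+n+\ell}\epsilon(j)$ and $\beta=\gamma\sqrt\ell\,\bar\epsilon+1$. Run the scheme on the reference system from $z(0)=\beta e_1$, and call the resulting signals $z,v,y$.

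Let $\psi(j)=(z(j),v(j),\dots,v(j+\ell-1))$, and define $\mathcal A,\mathcal B$ by \eqref{ext} with $(F,G,\ell)$ in place of $(A,B,D)$. Put $t=n+q\ell-1=\tau-\ell$ and
\[
S=\mathrm{span}\{\psi(0),\dots,\psi(t-1)\},\qquad E=\{\psi:(\mathcal A-2I)\psi\in\im\mathcal B\}.
\]
The space $E$ consists of the vectors $(z,u,2u,\dots,2^{\ell-1}u)$ with $(F-2I)z+Gu=0$. So $\dim E=q+1$.

\emph{Step 2: $E$ is not contained in $S$.} Suppose that $E\subset S$. For a polynomial $c(s)=\sum c_js^j$, put $\Psi(c)=\sum c_j\psi(j)$. Let $\mathcal P$ be the space of polynomials of degree less than $t$, and let $h$ be the dimension of the kernel of $\Psi$ on $\mathcal P$. The space $\{c\in\mathcal P:\Psi(c)\in E\}$ has dimension $q+1+h$. Since $\Psi(sc)-\mathcal A\Psi(c)\in\im\mathcal B$, multiplication by $s-2$ maps this space injectively into
\[
\mathcal Q=\{c:\deg c\le t,\ \Psi(c)\in\im\mathcal B\}.
\]
Therefore
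\[
q+1+h\le\dim\mathcal Q\le1+\dim(\mathcal Q\cap\mathcal P)=1+h+\dim(S\cap\im\mathcal B)\le q+1+h.
\]
Equality holds throughout. So $\im\mathcal B\subset S$, and $\mathcal Q$ contains a polynomial of degree $t$, whence $\psi(t)\in S$. Thus $S$ is $\mathcal A$-invariant and contains the reachable hyperplane $\{z_1=0\}$ of $(\mathcal A,\mathcal B)$. It also contains $\psi(0)$, which lies outside this hyperplane. Then $\dim S=n+q\ell>t$, a contradiction.

Consequently there is a row vector $\delta=(\delta_z,\delta_0,\dots,\delta_{\ell-1})$ that vanishes on $S$ but not on $E$. Write $\delta(\lambda)=[\delta_z,\ \sum_i\lambda^i\delta_i]$.

\emph{Step 3: systems with the same record.} For $\alpha\in\R$, let
\[
F_\alpha=F+\alpha g\delta_z,\qquad G_\alpha=G+\alpha\sum_{i=0}^{\ell-1}F_\alpha^ig\delta_i.
\]
By \eqref{g} and induction, $HF_\alpha^j=HF^j$ for $j\le\ell-1$. Hence $(F_\alpha,H)$ is observable with lag $\ell$, and $HF_\alpha^jg=0$ for $j\le\ell-2$. Define
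\[
\tilde z(0)=z(0),\qquad \tilde z(j+1)=F_\alpha\tilde z(j)+Gv(j)+\alpha g\sum_{i=0}^{\ell-1}\delta_iv(j+i).
\]
The difference $\Delta=\tilde z-z$ obeys $\Delta(j+1)=F_\alpha\Delta(j)+\alpha g\,\delta\psi(j)$, and $\delta\psi(j)=0$ for $j<t$. So $H\tilde z(j)=y(j)$ for $j\le t+\ell-1=\tau-1$. Next put
\[
\zeta(j)=\tilde z(j)-\alpha\sum_{i=1}^{\ell-1}m_i(j),\qquad m_i(j)=\sum_{r=0}^{i-1}F_\alpha^rg\delta_iv(j+i-1-r).
\]
Telescoping gives $m_i(j+1)-F_\alpha m_i(j)=g\delta_iv(j+i)-F_\alpha^ig\delta_iv(j)$. Also $Hm_i(j)=0$. Therefore
\[
\zeta(j+1)=F_\alpha\zeta(j)+G_\alpha v(j),\qquad H\zeta(j)=H\tilde z(j).
\]
By causality, the scheme applied to $(F_\alpha,G_\alpha,H)$ with initial state $\zeta(0)$ produces the same inputs $v(0),\dots,v(\tau-1)$ as before. The state at time $\tau$ is then $\zeta(\tau)$, and $\zeta(\tau)\to z(\tau)$ as $\alpha\to0$.

\emph{Step 4: $(F_\alpha,G_\alpha)$ is controllable for all but finitely many $\alpha$.} Let $\alpha\ne0$, and suppose that $\eta F_\alpha=\lambda\eta$ and $\eta G_\alpha=0$ for a complex row vector $\eta\ne0$. Then
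\begin{equation}\label{pbh}
\eta\,[F-\lambda I,\ G]=-\alpha(\eta g)\,\delta(\lambda).
\end{equation}
If $\eta g=0$, then $\eta$ is a multiple of $e_1^\top$, contrary to $g_1\ne0$. So we may normalize $\eta g=1$. By \eqref{pbh}, $\delta(\lambda)$ vanishes on $\ker[F-\lambda I,\,G]$. This excludes $\lambda=2$, because $\delta$ does not vanish on $E$. For $\lambda\ne2$ the matrix in \eqref{pbh} has full row rank. Hence $\lambda$ determines $\eta/\alpha$, and thereby $1/\alpha=(\eta/\alpha)g$.

Infinitely many exceptional values of $\alpha$ would thus give infinitely many $\lambda$ outside the spectrum of $F$ with
\[
\delta_z(\lambda I-F)^{-1}G+\sum_i\lambda^i\delta_i=0.
\]
This rational function would vanish identically. Then all $\delta_i$ are zero and $\delta_zF^jG=0$ for all $j$, so that $\delta_z$ is a multiple of $e_1^\top$. From $\delta\psi(0)=0$ we get $\delta=0$, a contradiction.

\emph{Step 5: the remaining time.} Let $\alpha\to0$ along a sequence for which $(F_\alpha,G_\alpha)$ is controllable with a constant index $\nu\le n$. Put $\mathcal V_\alpha=\mathcal R_{\nu-1}(F_\alpha,G_\alpha)$. By \eqref{Rj},
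\[
\dim\mathcal V_\alpha\le\min\{q(\nu-1),n-1\}=\dim\mathcal V_0.
\]
Rank is lower semicontinuous, so the dimensions agree for small $\alpha$. The orthogonal projectors onto $\mathcal V_\alpha$ therefore converge to the projector onto $\mathcal V_0\subset\{z_1=0\}$.

Whatever inputs the scheme applies from time $\tau$ on, the state at time $\tau+\nu-1$ lies in $F_\alpha^{\nu-1}\zeta(\tau)+\mathcal V_\alpha$. Its norm is at least
\[
\mathrm{dist}\big(F_\alpha^{\nu-1}\zeta(\tau),\mathcal V_\alpha\big)\ \longrightarrow\ \mathrm{dist}\big(F^{\nu-1}z(\tau),\mathcal V_0\big)\ \ge\ 2^{\tau+\nu-1}\beta\ \ge\ \beta.
\]
On the other hand, for small $\alpha$ the norm of the state at any time $j$ is at most $\gamma\|\phi_\ell(j)\|$, by continuity. If $\|w(k)\|\le\epsilon(k)$ held for all $k\ge\tau+\nu-1$, the state at time $\tau+\nu-1$ would have norm at most $\gamma\sqrt\ell\,\bar\epsilon=\beta-1$. This is impossible for small $\alpha$. \qed

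\subsection{Proof of Theorem~\ref{thm:exact}}

\emph{Step 1: a shift register.} Let $n=pL$. Consider the system with state $(\xi(k),\dots,\xi(k+n-1))$ and
\begin{equation}\label{reg}
\xi(k+n)=v_1(k)-\sum_{i=0}^{n-1}a_i\xi(k+i),\qquad y_r(k)=\xi(k+(r-1)L),\quad r=1,\dots,p.
\end{equation}
For all coefficients $a_i$, it is controllable with $\nu=n$ and observable with lag $L$. Hence $\tau+\nu-1=2n+(q+1)L-2$.

Prescribe $\xi(n-1)=\xi(2n-1)=1$, and $\xi(j)=0$ for all other $j$ with $0\le j\le2n-1$. This fixes $y(0),\dots,y(n-1)$, and thereby the inputs $v(0),\dots,v(n-1)$ of the scheme. Set $a_{n-1-k}=v_1(k)-\xi(k+n)$ for $0\le k<n$. Then \eqref{reg} holds for these $k$, so the closed loop produces the prescribed values. Let $\xi$ denote its whole trajectory.

If $\xi$ has infinite support, we are done. Otherwise let $2n-2+b$, with $b\ge1$, be the last index at which $\xi$ is nonzero. The state is nonzero at time
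\[
2n-2+b=\tau+\nu-1+b-(q+1)L.
\]
If $b\ge n/(q+3)$, this proves the theorem. Assume from now on that $b<n/(q+3)$.

\emph{Step 2: a longer register with the same initial record.} Put $f_i=\xi(2n-1+i)$ for $0\le i<b$, and $f_i=0$ for all other $i$. Then $f_0=1$ and $f_{b-1}\ne0$. Consider the system of order $n+b\le\frac54n$ with state $(\eta(k-b),\dots,\eta(k+n-1))$, outputs $y_r(k)=\eta(k+(r-1)L)$, and
\begin{equation}\label{reg2}
\eta(k+n)=v_1(k)-\sum_{i=0}^{n-1}a_i\eta(k+i)+e_\eta(k),\qquad e_\eta(k)=\eta(k+n-1)-\sum_{i=0}^{b-1}f_i\,\eta(k-1-i).
\end{equation}
It is controllable with index $\nu'=n+b$. The outputs at times $k,\dots,k+L+b-1$ reveal $\eta(k),\dots,\eta(k+n+b-1)$. Since $f_{b-1}\ne0$, equation \eqref{reg2} at times $k+b-1,\dots,k$ then determines $\eta(k-1),\dots,\eta(k-b)$ in turn. So the system is observable with lag at most $L+b$. Its value $\tau'$ of \eqref{tau} satisfies
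\[
\tau'+\nu'-1\le2(n+b)+(q+1)(L+b)-2.
\]

Extend $\xi$ by $\xi(-b)=1/f_{b-1}$ and $\xi(j)=0$ for $-b<j<0$. For $0\le k\le2n$ we have
\[
\xi(k+n-1)=\mathbf 1_{k=0}+f_{k-n},\qquad \sum_{i=0}^{b-1}f_i\,\xi(k-1-i)=\mathbf 1_{k=0}+f_{k-n}+\mathbf 1_{k=2n}.
\]
The three terms on the right come from $\xi(-b)$, $\xi(n-1)$ and $\xi(2n-1)$. Hence $e_\xi(k)=0$ for $0\le k<2n$, and $e_\xi(2n)=-1$.

Start \eqref{reg2} in $(\xi(-b),\dots,\xi(n-1))$ and close the loop. By induction, $\eta(j)=\xi(j)$ for $j<3n$, and the inputs up to time $2n$ are those of Step~1. Thus $\eta(3n)=\xi(3n)-1=-1$. This entry is still part of the state at time $3n+b$, and
\[
3n+b-(\tau'+\nu'-1)\ \ge\ n+2-(q+2)b-(q+1)L\ >\ \frac n{q+3}-(q+1)L=\kappa L.
\]
So the second system has the required property. \qed

\subsection{Proof of Theorem~\ref{thm:peak}}

Suppose, to the contrary, that for each $\eta>0$ there is a $\delta(\eta)>0$ such that $\|z(0)\|\le\delta(\eta)$ implies $\|v(k)\|\le\eta$ for all $k<T$. Since $\mathcal O_T$ has full row rank, there is a $\gamma>0$ with the following property. For $k<T$, any vectors $y(0),\dots,y(k)$ and $v(0),\dots,v(k-1)$ of norm at most $\eta$ are the record of a trajectory with $\|z(0)\|\le\gamma\eta$.

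Put $\eta_T=1$ and $\eta_k=\min\{\eta_{k+1},\delta(\eta_{k+1})/\gamma\}$ for $k=T-1,\dots,0$. Feed the scheme with arbitrary outputs of norm at most $\eta_0$. If its inputs before time $k<T$ have norm at most $\eta_k$, then the record up to time $k$ arises in closed loop from an initial state of norm at most $\delta(\eta_{k+1})$. Hence $\|v(k)\|\le\eta_{k+1}$. By induction, $\|v(k)\|\le1$ for $k<T$, as long as the outputs have norm at most $\eta_0$.

Now take the first-order system $\zeta(k+1)=\mu\zeta(k)+\alpha v_1(k)$, $y(k)=\zeta(k)e_1$, with
\[
\mu=1+\frac{2c}{\eta_0},\qquad \zeta(0)=\frac{\eta_0}{2}\mu^{1-T},\qquad 0<\alpha\sum_{i=0}^{T-1}\mu^i<\frac{\eta_0}2.
\]
It is controllable and observable. By induction, $|\zeta(k)|\le\eta_0$ and $\|v(k)\|\le1$ for $k<T$. Consequently $|\zeta(T)|>(\mu-1)\eta_0/2=c$, which contradicts the hypothesis. \qed

\end{document}
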